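# On mixing and rigidity of LARCH-processes

Claude

*Autonomous unpublished manuscript*

The volatility of a linear ARCH (LARCH) process can come arbitrarily close to zero. We show that this governs how much of the remote past remains visible in the data. For coefficients $b_j\approx cj^{d-1}$ and Gaussian or similar innovations, strong mixing and absolute regularity both hold if and only if $d<-\frac12$. In particular, there are short-memory LARCH processes with arbitrarily small coefficients that are not mixing. The same threshold decides whether the stationary law is absolutely continuous or singular with respect to the model in which the unobserved past is set to zero. A second transition occurs at $d=0$. For $d\ge0$, the returns outside a finite block determine the sum of the returns inside it, and nothing more. The main tool is a proof that the volatility has negative moments of every order less than one.

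## 1. Introduction

The LARCH model of Robinson (1991) is given by

$$X_t=\varepsilon_t\sigma_t,\qquad \sigma_t=a+\sum_{j=1}^\infty b_jX_{t-j}\qquad(t\in\mathbb Z).\tag{1}$$

We use the following assumptions:

(A1) the $\varepsilon_t$ are i.i.d. with mean 0, variance 1 and finite fourth moment, and have a positive, continuously differentiable density $f$ with $\int u^2f'(u)^2/f(u)\,du<\infty$;

(A2) $a\ne0$, $b_1\ne0$ and $b=\sum b_j^2<1$;

(B) all $b_j$ are non-zero and $b_j=cj^{d-1}(1+O(1/j))$, where $c\ne0$ and $-\infty<d<\frac12$.

Assumption (A1) covers normal innovations and standardized $t$-innovations with more than four degrees of freedom. Assumption (B) covers the weights $cj^{d-1}$ and the FARIMA$(0,d,0)$ weights with non-integer $d$. We always consider the stationary solution

$$\sigma_t=a+a\sum_{k\ge1}\sum_{j_1,\dots,j_k\ge1}b_{j_1}\cdots b_{j_k}\varepsilon_{t-j_1}\cdots\varepsilon_{t-j_1-\cdots-j_k}\tag{2}$$

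(Giraitis *et al.* (2000, 2004)). It has long memory in volatility when $d>0$.

Beran and Schützner (2009) met two obstacles in estimating this model. First, $\sigma_t$ is not bounded away from zero (see also Francq and Zakoïan (2010), Truquet (2014) and Bardet (2023)). Second, the computable proxy $\bar\sigma_t=a+\sum_{j<t}b_jX_{t-j}$ approaches $\sigma_t$ only at the rate $t^{d-1/2}$. Behind the second obstacle lies a basic question: does a LARCH process forget its past?

For the usual ARCH($\infty$) model, Fryzlewicz and Subba Rao (2011) obtained mixing rates, using a positive lower bound on the volatility. Doukhan and Neumann (2019) treat GARCH-type recursions of finite order. For LARCH processes, weak dependence is known for small summable coefficients (Doukhan *et al.* (2006)). For $d>0$, the fractional Brownian limits of Giraitis *et al.* (2000) and Berkes and Horváth (2003) rule out mixing under moment conditions. To our knowledge, it has not been determined when a LARCH process with hyperbolic coefficients is mixing.

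The answer comes from the interaction of the two obstacles. Suppose that $\sigma_t$ is known up to a term of size $w_t$. With probability roughly $w_t$, the known part is itself of size $w_t$, and then $X_t$ measures the unknown term with a relative error of order one. The term therefore stays visible when $\sum w_t=\infty$, even if $\sum w_t^2<\infty$. For the whole past, $w_t=t^{d-1/2}$. For one missing observation, $w_t=t^{d-1}$. We prove the resulting classification, with no restriction on the size of the coefficients other than $b<1$.

| | $d<-\frac12$ | $-\frac12\le d<0$ | $0\le d<\frac12$ |
|---|---|---|---|
| Strong mixing, absolute regularity | yes | no | no |
| Stationary law, relative to the model based on $\bar\sigma_t$ | absolutely continuous | singular | singular |
| Determined by the data outside a finite block | nothing | nothing | the sum of the block |

The last row is a statement of rigidity and tolerance, in the terminology of Ghosh and Peres (2017) for point processes. Their rigidity comes from linear statistics with small variance. Here $X_t$ is a white noise, so linear interpolation gives no information.

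The paper is organized as follows. Section 2 deals with small values of the volatility. Mixing and rigidity are treated in Section 3, and Section 4 contains final remarks. The lemmas are proved in the Appendix.

## 2. Small values of the volatility

Dividing (1) by $a$, we assume $a=1$ from now on. We write

$$\mathcal F_t=\sigma(\varepsilon_s,s\le t),\qquad \varsigma^2=E\sigma_t^2=\frac1{1-b},\qquad B_n^2=\sum_{j\ge n}b_j^2,\qquad \eta=\tfrac12-d.$$

The letter $K$ denotes finite constants that may change from line to line. For probability measures, $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

### 2.1. Negative moments and visits to small intervals

By Lemma 1(b), $\sigma_t\neq0$ almost surely. Hence $\mathcal F_t=\sigma(X_s,s\le t)$ up to null sets. Given $\mathcal F_{t-2}$, the variable $\sigma_t$ is an affine function of $\varepsilon_{t-1}$ with slope $b_1\sigma_{t-1}$. It thus has a positive continuous conditional density, bounded by $K/|\sigma_{t-1}|$. Let $p_t$ be the minimum of this density on $[-1,1]$. The sequence $p_t$ is stationary and $0<p_t\le\frac12$.

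**Theorem 1.** *Under* (A1), (A2) *and* (B), *for $p>0$,*

$$E|\sigma_t|^{-p}<\infty\quad\text{if and only if}\quad p<1.$$

**Proof.** For $x\le1$ we have $P(|\sigma_t|\le x)\ge2xEp_0$. By Lemma 4, $P(|\sigma_t|\le x)=O(x^\kappa)$ for every $\kappa<1$. □

**Remark 1.** The lower bound does not use (B). Under (A1) and (A2), the case $E\sigma_t^{-2}=\infty$ mentioned in Remark 3 of Beran and Schützner (2009) is therefore the only one. The upper bound is the difficult part, because the noise that could move $\sigma_t$ away from zero is proportional to earlier volatilities, which may also be small.

We need a weighted ergodic theorem of Blum–Hanson type. Let $Y_t$ be a fixed bounded function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$, and let $w_t\ge0$ be bounded constants with $\sum w_t=\infty$. Since $\operatorname{cov}(Y_0,Y_k)\to0$, computing the variance gives

$$\sum_{t\le n}w_tY_t\Big/\sum_{t\le n}w_t\to EY_0\quad\text{in }L^2.\tag{3}$$

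**Proposition 1.** *Assume* (A1) *and* (A2). *Let $w_t\geq0$ be constants with $w_t\to0$ and $\sum w_t=\infty$. Let $u_t$ be $\mathcal F_{t-2}$-measurable with $u_t\to0$ a.s. Then, almost surely, $|\sigma_t-u_t|<w_t$ for infinitely many $t$.*

**Proof.** This event belongs to $\mathcal F_{t-1}$, and its probability given $\mathcal F_{t-2}$ is eventually at least $2w_tp_t$. By (3), $\sum w_tp_t=\infty$ a.s. Apply Lévy's conditional Borel–Cantelli lemma. □

### 2.2. Comparison of conditional laws

For a real sequence $g=(g_t)_{t\ge1}$ with $g_1\ne0$, let $Q_g$ be the law of the sequence

$$x_t=\varepsilon_t\sigma_t(g),\qquad \sigma_t(g)=g_t+\sum_{j=1}^{t-1}b_jx_{t-j}\qquad(t\ge1).$$

Its finite-dimensional marginals are equivalent to Lebesgue measure. Given $\mathcal F_n$, the law of $(X_{n+t})_{t\ge1}$ is $Q_g$ with $g_t=1+\sum_{s\le n}b_{n+t-s}X_s$. The next result is a case of the Hellinger process method of Kabanov, Liptser and Shiryaev (see Jacod and Shiryaev (2003), Chapters IV and V).

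**Proposition 2.** *Assume* (A1) *and* (A2), *and let $\Lambda=\sum_t(g_t'-g_t)^2/\sigma_t^2(g)$. Then, for all $u>0$,*

$$\|Q_g-Q_{g'}\|\le Ku+Q_g(\Lambda>u^2).\tag{4}$$

*If $Q_g(\Lambda<\infty)=1$, then $Q_g\ll Q_{g'}$.*

**Proof.** We may assume that $u$ is small. By (A1), the Fisher information for scale is finite. Hence the Hellinger affinity of the laws of $s\varepsilon_0$ and $s'\varepsilon_0$ is at least $1-K(s'/s-1)^2$ when $|s'/s-1|\le\frac12$.

Let $\Lambda_t$ be the $t$th partial sum of $\Lambda$, which depends only on $x_1,\dots,x_{t-1}$. Let $\tilde Q$ use the transition density of $Q_{g'}$ at time $t$ if $\Lambda_t\le u^2$, and that of $Q_g$ otherwise. Let $L_t$ be the density of $\tilde Q$ with respect to $Q_g$ on the first $t$ coordinates. Divided by the product of the one-step affinities, $L_t^{1/2}$ has $Q_g$-mean one. That product is at least $1-Ku^2$, so the mean of $L_t^{1/2}$ is too. Thus $\|\tilde Q-Q_g\|\le Ku$. Since $\|\tilde Q-Q_{g'}\|\le\tilde Q(\Lambda>u^2)$, we obtain (4).

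If $Q_{g'}(A)=0$, apply (4) conditionally on $x_1,\dots,x_n$ to get $Q_g(A)\le Ku+Q_g(\Lambda-\Lambda_n>u^2)$. Let $n\to\infty$ and then $u\to0$. □

## 3. Mixing and rigidity

### 3.1. Dependence on the remote past

Let $\alpha(n)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\sigma(X_t,t\le0)$ and $A'\in\sigma(X_t,t>n)$. Let $\beta(n)$ be the distance $\|\cdot\|$ between the joint law of these two half-sequences and the product of their laws. Then $\alpha(n)\le\frac14$ and $2\alpha(n)\le\beta(n)\le1$. Strong mixing means $\alpha(n)\to0$, and absolute regularity means $\beta(n)\to0$.

Let $P^+$ be the stationary law of $(X_t)_{t\ge1}$, and put $\bar P=Q_{(1,1,\dots)}$. Thus $\bar P$ is the model in which $\bar\sigma_t$ is the exact volatility. The first result does not need (B).

**Theorem 2.** *Assume* (A1), (A2) *and $\sum B_n=\infty$. Then $\beta(n)=1$ for every $n$, and $P^+$ and $\bar P$ are mutually singular.*

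**Proof.** Fix $n\ge0$. For $t>n$, put $w_t=B_{t-n}$ and $\delta_t=(\sum_{n<s\le t}w_s)^{-1}$. By the Abel–Dini theorem, $\sum\delta_tw_t=\infty$ and $\sum\delta_t^3w_t<\infty$. Define

$$k_t=1+\sum_{s\le0}b_{t-s}x_s+\sum_{n<s<t}b_{t-s}x_s,\qquad A_t=\{|k_{t-1}|\ge1,\ |k_t|\le\delta_tw_t,\ |x_t|\ge w_t\}.$$

We show that the event that infinitely many $A_t$ occur separates the joint law from the product law.

Under the joint law, $k_t=\sigma_t-r_t$ with $r_t=\sum_{s=1}^nb_{t-s}X_s\to0$. For large $t$, $|k_{t-1}|\ge1$ implies $|\sigma_{t-1}|\ge\frac12$, so the density of $k_t$ given $\mathcal F_{t-2}$ is bounded. Together with Chebyshev's inequality for $\varepsilon_t$, this gives

$$P(A_t\mid\mathcal F_n)\le K\delta_tw_t(\delta_t^2+r_t^2/w_t^2)$$

for large $t$. Since $b_j^2/B_j\le2(B_j-B_{j+1})$, we have $\sum r_t^2/w_t<\infty$. So only finitely many $A_t$ occur.

To realize the product law, take the past from an independent copy $X'$, and add $X'$ to every $\mathcal F_t$. Now $k_t=\sigma_t-r_t$ with

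$$r_t=\sum_{s\le n}b_{t-s}X_s-\sum_{s\le0}b_{t-s}X_s'.$$

Fix $\theta>0$ and let $C_t=\{2\theta w_t<|r_t|\le\frac12,\ |r_{t-1}|\le1\}$. We have $r_t\to0$ in probability. Lemma 1(b), applied conditionally on $X'$, therefore gives $\limsup P(C_t^c)\le K\theta^{\kappa_0}$.

Put $Y_t=p_t\mathbf 1\{|\sigma_{t-1}|\ge2\}$, so that $EY_0>0$. For large $t$,

$$P(A_t\mid\mathcal F_{t-2})\ge2\delta_tw_tY_t\mathbf 1_{C_t}P(|\varepsilon_0|\ge1/\theta).$$

Use $Y_t\mathbf 1_{C_t}\ge Y_t-\mathbf 1_{C_t^c}$, (3) with weights $\delta_tw_t$, and Markov's inequality. It follows that $\sum P(A_t\mid\mathcal F_{t-2})$ diverges with probability at least $1-K\theta^{\kappa_0}$, and hence almost surely. By Lévy's lemma, applied to even and odd $t$ separately, infinitely many $A_t$ occur. Thus $\beta(n)=1$.

Finally, take $n=0$ and $x_s=0$ for $s\le0$. The first argument applies to $\bar P$ with $r_t=0$, and the second to $P^+$ with $X'=0$. □

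For hyperbolic coefficients, the condition of Theorem 2 is sharp, and it also excludes strong mixing.

**Theorem 3.** *Assume* (A1), (A2) *and* (B).

(a) *If $d<-\frac12$, then $\beta(n)=O(n^{-\lambda})$ for every $\lambda<(2|d|-1)/5$, and $P^+\ll\bar P$.*

(b) *If $d\ge-\frac12$, then $\inf_n\alpha(n)>0$, $\beta(n)=1$ for every $n$, and $P^+\perp\bar P$.*

(c) *If $d>-\frac12$, then $\alpha(n)=\frac14$ for every $n$.*

**Proof.** (a) Here $\eta>1$. Construct $X'$ by replacing $(\varepsilon_t)_{t\le0}$ with an independent copy and keeping the other innovations. Then $X'$ is independent of $\mathcal F_0$. Condition on all innovations of both processes up to time $n$. By (4),

$$\beta(n)\le Ku+P(\Lambda>u^2),\qquad\Lambda=\sum_{t>n}\frac{\Delta_t^2}{\sigma_t^2},\qquad\Delta_t=\sum_{s\le n}b_{t-s}(X_s'-X_s).$$

The variables $X_s'-X_s$ are orthogonal, and their $L^2$-norms are at most $K\max(s,1)^{-\eta}$ by (8) in the Appendix. Also $b_{j+1}-b_j=O(j^{d-2})$. Splitting the sum at $s=n/2$ yields

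$$\|\Delta_{t+1}-\Delta_t\|_2\le K\{t^{-\eta-1}+n^{-\eta}(t-n)^{-\eta-1}\}.$$

Since $\Delta_t\to0$ in $L^2$, summation shows that $D_N=\sup_{t>N}|\Delta_t|$ satisfies $\|D_N\|_2\le KN^{-\eta}$ for $N\ge n$.

Let $1/\eta<p<1$ and $1/r=1/2+1/p$. By Theorem 1, $S_N=(\sum_{N<t\le2N}\sigma_t^{-2})^{1/2}$ satisfies $ES_N^p\le KN$. Summing over $N=n,2n,4n,\dots$ and using Hölder's inequality, we get

$$E\Lambda^{r/2}\le\sum_NE(D_NS_N)^r\le Kn^{-r(\eta-1/p)}.$$

Hence $\beta(n)\le Ku+Ku^{-r}n^{-r(\eta-1/p)}$. The best choice of $u$ gives the exponent $(\eta-1/p)r/(1+r)$, which tends to $\frac25(\eta-1)=(2|d|-1)/5$ as $p\to1$.

The same estimates with $\Delta_t=-\sum_{s\le0}b_{t-s}X_s$ give $\sum_{t\ge1}\Delta_t^2/\sigma_t^2<\infty$ a.s. By Proposition 2, the law of $(X_t)_{t\ge1}$ given $\mathcal F_0$ is a.s. absolutely continuous with respect to $\bar P$. So is $P^+$.

(b) Here $\eta\le1$ and $B_n\asymp n^{-\eta}$. By Theorem 2, only the claim on $\alpha(n)$ remains. Fix $n$ and write

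$$\sigma_t=k_t+r_t+u_t,\qquad r_t=\sum_{s=1}^nb_{t-s}X_s,\qquad u_t=\sum_{s\le0}b_{t-s}X_s.$$

Now $k_t$ is a function of $X_{n+1},\dots,X_{t-1}$. As $N\to\infty$, we have $N^\eta\max_{t>N}|r_t|\to0$ a.s. Moreover, the linearly interpolated process $U_N(v)=N^\eta u_{Nv}$ converges weakly in $C[1,2]$ to

$$U(v)=c\varsigma\int_0^\infty(v+x)^{d-1}\,dW(x),$$

where $W$ is a Brownian motion. The finite-dimensional distributions converge by Lemma 2 and the Cramér–Wold device. Tightness follows from $\|u_{t+1}-u_t\|_2\le Kt^{-\eta-1}$.

Consider a window $(vN,(v+\delta)N]\subset(N,2N]$. Let $T$ be the first $t$ in this window with $|k_t|\le\delta N^{-\eta}$, and put $T=\infty$ if there is none. Let $\pi_t=P(|k_t|\le\delta N^{-\eta}\mid\mathcal F_{t-2})$. With probability tending to one, $\pi_t\ge2\delta N^{-\eta}p_t$ throughout the window. By the ergodic theorem, the sum of the $\pi_t$ over the window then exceeds $\delta^2N^{1-\eta}Ep_0$ with probability tending to one. Within the window, $\mathbf 1\{T>t\}\exp(\sum_{vN<s\le t}\pi_s)$ is a supermartingale. Therefore, uniformly in $A\in\mathcal F_0$,

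$$P(A,\,T=\infty)\le P(A)\exp(-\delta^2N^{1-\eta}Ep_0)+o(1).\tag{5}$$

Since $\{T=t\}\in\mathcal F_{t-1}$, on $\{T<\infty\}$ the innovation $\varepsilon_T$ has density $f$ and is independent of what precedes it. Also

$$N^\eta X_T=\varepsilon_T\{U_N(T/N)+\vartheta\},\qquad|\vartheta|\le\delta+o(1).\tag{6}$$

Take $v=\delta=1$, a large constant $M$, and

$$A=\{\min U_N>M^2\},\qquad A'=\{T<\infty,\ N^\eta|X_T|\ge M\}.$$

Then $A\in\mathcal F_0$ and $A'\in\sigma(X_t,t>n)$. We have $\liminf P(A)\ge P(\min U>M^2)$, which is positive by the Cameron–Martin theorem (add a large drift to $W$ on $[0,1]$). By (5) and (6), with $\varepsilon_0$ independent of $U$,

$$\liminf_N P(A'\mid A)\ge(1-e^{-Ep_0})\,P\{|\varepsilon_0|(M^2-2)\ge M\},$$

$$\limsup_N P(A')\le P\{|\varepsilon_0|(\max|U|+2)\ge M\}.$$

As $M\to\infty$, the first bound has a positive limit and the second tends to zero. None of these bounds depends on $n$, so $\inf_n\alpha(n)>0$.

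(c) Now $\eta<1$. Take $i$ consecutive windows of length $\delta N$, starting at $N$. By (5), the corresponding times $T_1,\dots,T_i$ are all finite with probability tending to one. By (6), tightness and the law of large numbers,

$$\frac1i\sum_{l=1}^i(N^\eta X_{T_l})^2-U_N(1)^2\to0$$

in probability, as first $N\to\infty$, then $\delta\to0$ and then $i\to\infty$. The average is a function of $(X_t)_{t>n}$. Let $A\in\mathcal F_0$ be the event that $U_N(1)^2$ exceeds the median of the continuous variable $U(1)^2$. Then $P(A)\to\frac12$, and $A$ can be approximated arbitrarily well by events in $\sigma(X_t,t>n)$. Hence $\alpha(n)=\frac14$. □

**Remark 2.** Take normal innovations and $b_j=cj^{-5/4}$ with any small $c>0$. The coefficients and the autocovariances of $\sigma_t$ are absolutely summable, yet every $\alpha(n)$ takes its largest possible value. Unlike the autoregressive example of Andrews (1984), this does not rely on discrete noise.

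### 3.2. Missing observations

Fix $m\ge1$ and put $X_I=(X_1,\dots,X_m)$. Let $\mathcal O$ be the completion of $\sigma(X_t:t\le0\text{ or }t>m)$. For $t>m$, write $\mathbf b_t=(b_{t-1},\dots,b_{t-m})$, and define the subspace

$$V=\Big\{y\in\mathbb R^m:\sum_{t>m}|\langle\mathbf b_t,y\rangle|<\infty\Big\}.$$

**Theorem 4.** *Assume* (A1) *and* (A2).

(a) *For every $u\perp V$, the variable $\langle u,X_I\rangle$ is $\mathcal O$-measurable. In particular, if $\sum|b_j|=\infty$, each $X_t$ is almost surely a function of the other observations.*

(b) *If* (B) *holds with $0\le d<\frac12$, then $S=X_1+\dots+X_m$ is $\mathcal O$-measurable. Almost surely, the law of $X_I$ given $\mathcal O$ is equivalent to Lebesgue measure on the hyperplane $\{x:x_1+\dots+x_m=S\}$.*

(c) *If* (B) *holds with $d<0$, this conditional law is almost surely equivalent to Lebesgue measure on $\mathbb R^m$.*

**Proof.** (a) The vectors $u$ for which $\langle u,X_I\rangle$ is $\mathcal O$-measurable form a subspace. Let $W$ be its orthogonal complement and $\Pi$ the projection onto $W$. We must show that $W\subset V$.

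Suppose not. Then $w_t=|\Pi\mathbf b_t|$ satisfies $\sum w_t=\infty$. By compactness of the sphere, there is a unit vector $u\in W$ such that each set

$$\mathcal T_i=\{t:|\Pi\mathbf b_t-w_tu|<w_t/i\}$$

has $\sum_{t\in\mathcal T_i}w_t=\infty$. The variable $k_t=\sigma_t-\langle\Pi\mathbf b_t,X_I\rangle$ is measurable with respect to both $\mathcal O$ and $\mathcal F_{t-1}$.

Fix $q\in\{-1,1\}$ and put $t_0=m+1$. Let $t_i$ be the first $t>t_{i-1}$ in $\mathcal T_i$ with $|k_t+qw_t|<w_t/i$. All $t_i$ are finite, by Proposition 1 with weights $i^{-1}w_t\mathbf 1\{t\in\mathcal T_i\}$ and centres $\langle\Pi\mathbf b_t,X_I\rangle-qw_t$. Since $\{t_i=t\}\in\mathcal F_{t-1}$, the $\varepsilon_{t_i}$ are i.i.d. with density $f$. By construction, $\sigma_{t_i}/w_{t_i}\to\langle u,X_I\rangle-q$. Hence

$$\frac1N\sum_{i=1}^N\Big(\frac{X_{t_i}}{w_{t_i}}\Big)^2\to(\langle u,X_I\rangle-q)^2\qquad\text{a.s.}$$

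The left-hand side is $\mathcal O$-measurable. Subtracting the limits for $q=\pm1$ shows that $\langle u,X_I\rangle$ is $\mathcal O$-measurable. This contradicts $u\in W\setminus\{0\}$.

(b) and (c). Under (B),

$$\langle\mathbf b_t,y\rangle=ct^{d-1}(y_1+\dots+y_m)+O(t^{d-2}).$$

Thus $V=\{y:\sum y_s=0\}$ if $d\ge0$, and $V=\mathbb R^m$ if $d<0$. In both cases there is a $p<1$ with $\sum_t|\langle\mathbf b_t,y\rangle|^p<\infty$ for all $y\in V$.

For $y\in V$, let $P_y$ be the law of the two-sided sequence obtained by adding $y$ to $X_I$. The restrictions of $P_0$ and $P_y$ to times $t\le m$ are equivalent, because $X_I$ has an a.e. positive density given $\mathcal F_0$. Given these coordinates, the two laws of the future have the form $Q_g$ and $Q_{g'}$ with $g_t-g_t'=\langle\mathbf b_{m+t},y\rangle$. By Theorem 1,

$$E\Lambda^{p/2}\le E|\sigma_0|^{-p}\sum_{t>m}|\langle\mathbf b_t,y\rangle|^p<\infty.$$

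Proposition 2 gives $P_0\ll P_y$. Applying this to $-y$ and translating gives $P_y\ll P_0$.

Consequently, $P_0$ is equivalent to the mixture of the $P_y$ over a standard normal $y\in V$. Split the sequence into the projection $X''$ of $X_I$ onto $V$ and the remaining components $X'$. The mixture is equivalent to the product of the law of $X'$ and Lebesgue measure on $V$. So the law of $X''$ given $X'$ is a.s. equivalent to Lebesgue measure on $V$. By (a), $X'$ generates $\mathcal O$ up to null sets. □

**Remark 3.** If the $X_t$ are log-returns, (b) says that the change in log-price over an unobserved period is determined by the returns outside that period. For other coefficients, the whole block can be determined. If $b_j=c/(k+1)$ for $j=2^k$, $k\ge0$, and $b_j=0$ otherwise, then $V=\{0\}$ for every $m$. This process is bilaterally deterministic.

## 4. Final remarks

The long-memory LARCH model retains more of its past than its correlations suggest, and loss of mixing begins well inside the short-memory range. The singularity of $P^+$ and $\bar P$ does not contradict limit theorems for smoothed estimators based on $\bar\sigma_t$, since smoothing limits the influence of the rare observations that separate the two laws. It does mean that, for $d\ge-\frac12$, results proved under $\bar P$ cannot be transferred to stationary data by absolute continuity.

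The mechanism requires that the volatility can reach zero. It is absent, for instance, for bounded innovations and sufficiently small summable coefficients. We do not claim that the rate in Theorem 3(a) is optimal. We also leave open whether $\sum B_n<\infty$ implies absolute regularity without (B).

## Appendix

Assumptions (A1) and (A2) hold throughout. By (A1) and the Cauchy–Schwarz inequality, $(u^3f(u))'$ is integrable. Hence $f(u)\le K(1+|u|)^{-3}$.

We reverse time and write $e_j=\varepsilon_{-j}$, $s_j=\sigma_{-j}$, $\xi_j=X_{-j}$ and $\mathcal G_j=\sigma(e_1,\dots,e_j)$. Stopping times refer to $(\mathcal G_j)_{j\ge0}$. Note that $s_j$ is independent of $\mathcal G_j$.

Let $\omega_k(j)=\sum_{j_1+\dots+j_k=j}b_{j_1}^2\cdots b_{j_k}^2$. In each term, some $j_i$ is at least $j/k$. Under (B), this gives $\omega_k(j)\le Kk^{3-2d}b^{k-1}b_j^2$, so

$$\sum_kk\,\omega_k(j)\le Kb_j^2.\tag{7}$$

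By (2), it follows under (B) that

$$\|\sigma_0-E(\sigma_0\mid\mathcal G_L)\|_2\le KL^{-\eta}.\tag{8}$$

Let $\mathcal L$ be the class of variables $\Psi=g_0+\sum_{j\ge1}g_j\xi_j$ with constant square summable coefficients. Define recursively

$$Z_j=g_j^{(j-1)},\qquad g_k^{(j)}=g_k+\sum_{i=1}^jb_{k-i}e_iZ_i\qquad(k>j\geq 0).$$

Then $Z_j$ is $\mathcal G_{j-1}$-measurable. Substituting (1) successively for $\xi_1,\dots,\xi_j$ gives

$$\Psi=g_0+\sum_{i=1}^je_iZ_i+\sum_{k>j}g_k^{(j)}\xi_k.\tag{9}$$

In particular, $\Psi$ is an affine function of $e_j$ with slope $Z_js_j$.

Let $\mathcal Z$ be the class of all variables $Z_n$, for arbitrary $g$ and $n$. Given $\mathcal G_T$ at a finite stopping time $T$, a member of $\mathcal L$ or $\mathcal Z$ belongs to the same class as a function of $e_{T+1},e_{T+2},\dots$. Every bound that is uniform over a class can therefore be applied conditionally.

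For $\Psi$ in either class, put

$$\rho_j=E(\Psi^2\mid\mathcal G_j)^{1/2},\qquad\tau_z=\inf\{j\geq0:\rho_j\le z\},\qquad\psi(z)=E\min(1,z/|\Psi|).$$

Since $\rho_j\to|\Psi|$ a.s., $\tau_z$ is finite on $\{|\Psi|<z\}$.

**Lemma 1.** *The following hold uniformly over non-zero $\Psi\in\mathcal L$ and, under* (B), *over non-zero $\Psi\in\mathcal Z$.*

(a) *For $0<\theta\le1$ and $0<z<\rho_0$,*

$$P(\rho_j\le\theta\rho_{j-1}\mid\mathcal G_{j-1})\le K\theta,\qquad P(\tau_z<\infty,\ \rho_{\tau_z}\le\theta z)\le K\theta\psi(z).$$

(b) *There is a $\kappa_0\in(0,1)$ such that $P(|\Psi|\le y\rho_0)\le Ky^{\kappa_0}$ for all $y>0$.*

**Proof.** Write $\Psi=A_j+e_jD_j$, where $A_j$ and $D_j$ do not involve $e_j$. Given $\mathcal G_{j-1}$, regard them as vectors in the $L^2$-space of $e_{j+1},e_{j+2},\dots$, and put $\delta_j=\|D_j\|$. Then

$$\rho_j=\|A_j+e_jD_j\|,\qquad\rho_{j-1}^2=\|A_j\|^2+\delta_j^2.$$

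Expand $\Psi$ in the orthonormal monomials $e_{i_1}\cdots e_{i_k}$, and let $v_k$ be the squared norm of its part of degree $k$. Then $\sum_jE\delta_j^2=\sum_kkv_k$. For $k\geq1$, we have $v_k=b^{k-1}\sum_{j\ge1}g_j^2$ in $\mathcal L$, and $v_k=\sum_{i<n}g_i^2\omega_k(n-i)$ for $\Psi=Z_n$. Using (7) in the second case, we get $\sum kv_k\le K\rho_0^2$. Hence, at stopping times,

$$E\Big(\sum_{j>T}\delta_j^2\,\Big|\,\mathcal G_T\Big)\le K\rho_T^2.\tag{10}$$

(a) Conditional Chebyshev gives $P(\tau_z<\infty)\le\frac43P(|\Psi|\le2z)$ for all $z>0$, so it suffices to treat $\theta\le\frac12$. The values of $e_j$ with $\rho_j\le\theta\rho_{j-1}$ form an interval of length at most $2\theta\rho_{j-1}/\delta_j$. If $\delta_j<\rho_{j-1}/2$, this interval lies in $\{|e|\ge\rho_{j-1}/(3\delta_j)\}$. In either case, the bound on $f$ yields

$$P(\rho_j\le\theta\rho_{j-1}\mid\mathcal G_{j-1})\le K\theta\delta_j^2/\rho_{j-1}^2.$$

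This proves the first claim. Splitting dyadically according to $\rho_{j-1}$ and using (10), the second probability is at most

$$K\theta z\,E\sum_j\frac{\delta_j^2}{\rho_{j-1}^3}\mathbf 1\{\rho_{j-1}>z\}\le K\theta\sum_{i\ge1}2^{-i}P(\tau_{2^iz}<\infty)\le K\theta\psi(z).$$

(b) Let $\rho_0=1$. We start with the martingale computation familiar from logarithmic Sobolev inequalities. The martingale $M_j=\rho_j^2$ has increments $2e_j\langle A_j,D_j\rangle+(e_j^2-1)\delta_j^2$. Thus

$$E(M_j\ln M_j-M_{j-1}\ln M_{j-1})\le E\frac{(M_j-M_{j-1})^2}{M_{j-1}}\le KE\delta_j^2.$$

By (10) and Fatou's lemma, $E(\Psi^2\ln\Psi^2)\le K$. The variables $\Psi^2$ are therefore uniformly integrable with mean one, so $P(|\Psi|\ge\frac12)\ge2k_0$ for some $k_0>0$. Since $P(\tau_z<\infty,|\Psi|\ge\frac12)\le4z^2$, we can fix $z<1$ with $P(\tau_z<\infty)\le1-k_0$.

By (a), $E(\rho_{\tau_z}^{-1/2};\tau_z<\infty)\le K$. Hölder's inequality now gives, for small $\kappa_0$,

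$$E(\rho_{\tau_z}^{-\kappa_0};\tau_z<\infty)\le\lambda:=K^{2\kappa_0}(1-k_0)^{1-2\kappa_0}<1.$$

Let $T_0=0$, and let $T_{i+1}$ be the first $j>T_i$ with $\rho_j\le z\rho_{T_i}$. Then $E(\rho_{T_i}^{-\kappa_0};T_i<\infty)\le\lambda^i$. Almost surely there is a last finite $T_i$, and for it $|\Psi|\ge z\rho_{T_i}$. Hence $E|\Psi|^{-\kappa_0}\le z^{-\kappa_0}/(1-\lambda)$. □

**Lemma 2.** *Under* (B), *there is a $\gamma_0>0$ such that every $\Psi\in\mathcal L$ with mean 0 and variance 1 satisfies*

$$\sup_y|P(\Psi\le y)-\Phi(y)|\le K\max_j|g_j|^{\gamma_0},$$

*where $\Phi$ is the standard normal distribution function.*

**Proof.** Choose $p\in(2,3]$ with $\lambda=(p-1)\|\varepsilon_0\|_p\,b^{1/2}<1$. For martingale differences $Y_j$, Burkholder's (1988) inequality gives $\|\sum Y_j\|_p\le(p-1)(\sum\|Y_j\|_p^2)^{1/2}$. By (1), the numbers $m_L=\|E(\sigma_0\mid\mathcal G_L)\|_p$ satisfy $m_L\le1+\lambda\max_{i<L}m_i$, so they are bounded.

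The summands of $\Psi_L=\sum_jg_je_jE(s_j\mid\mathcal G_{j+L})$ are $L$-dependent. By orthogonality and (8), $\|\Psi-\Psi_L\|_2\le KL^{-\eta}$. For centred $L$-dependent $Y_j$ whose sum has variance one, the Kolmogorov distance of the sum from $\Phi$ is at most $75(10L+1)^{p-1}\sum E|Y_j|^p$ (Chen and Shao (2004), Theorem 2.6). The distance for $\Psi$ is thus at most

$$K\big(L^{p-1}\max_j|g_j|^{p-2}+L^{-2\eta/3}\big).$$

Take $L$ of the order of a small power of $1/\max|g_j|$. □

We now improve the exponent in Lemma 1(b). Consider the statement

(H$_\kappa$) there is a $K$ such that $P(|\Psi|\le y\|\Psi\|_2)\le Ky^\kappa$ for all non-zero $\Psi\in\mathcal L$ and all $y>0$.

The next lemma says the following. If $\Psi$ is very small, then, apart from events of probability much less than $y^\kappa$, the returns met while $\rho_j$ decreases are also very small. Such returns cannot cancel the intercept in (1), and Lemma 4 turns this into a better exponent.

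**Lemma 3.** *Assume* (B) *and* (H$_\kappa$) *with $0<\kappa<1$. There are exponents $M,N\ge5$ and $\gamma\in(0,1-\kappa]$ with the following property. Let $\Psi\in\mathcal L$, $\|\Psi\|_2=1$, $0<h\le\frac12$, $0<y\le h^N$ and $\nu=\inf\{j\ge1:|Z_j|\ge h^M\}$. Then*

$$P(|\Psi|\le y,\ \nu>\tau_h)\le Kh^\gamma y^\kappa,\tag{11}$$

$$P\Big(|\Psi|\le y,\ \sum_{\nu\le j\le\tau_{h^4}}|\xi_j|>h\Big)\le Kh^\gamma y^\kappa.\tag{12}$$

*The same exponents can be used for all $\kappa$ in a compact subset of $(0,1)$.*

**Proof.** Call an event *negligible* if its intersection with $\{|\Psi|\le y\}$ has probability at most $Khy^\kappa$. Put $\tau=\tau_{h^4}$ and take $M\ge5/(1-\kappa)$. We first record two bounds.

Let $z<\rho_0$, let $T\le\tau_z$ be a stopping time, and let $C\in\mathcal G_T$ with $C\subset\{T<\infty\}$. Lemma 1(a) gives $P(T<\infty,\ z/\rho_T\ge t)\le K/t$. Applying (H$_\kappa$) conditionally and integrating this tail bound, we get

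$$P(C,\,|\Psi|\le y)\le Ky^\kappa E(\rho_T^{-\kappa};C)\le K(y/z)^\kappa P(C)^{1-\kappa}.\tag{13}$$

This holds for all $y>0$ and does not need the normalization of $\Psi$. With $z=h^4$, it gives the following rule.

(R) If $T\le\tau$, $C\in\mathcal G_T$ and $P(C)\le Kh^M$, then $C$ is negligible.

Next, let $J$ be a random time with $\{J=j\}\in\mathcal G_{j-1}$. On $\{J=j\}$, integrate first over $e_j$, in which $\Psi$ has slope $Z_js_j$. This yields

$$P(J<\infty,\,|Z_J|\ge z,\,|s_J|>t,\,|\Psi|\le y)\le E\Big(\min\Big\{1,\frac{Ky}{z|\sigma_0|}\Big\};|\sigma_0|>t\Big).\tag{14}$$

For $t>0$, the right-hand side is at most $K(y/z)t^{\kappa-1}$, by (H$_\kappa$).

*Proof of* (11). Suppose first that $|g_j|\le2h$ for all $j\ge1$. Put $z=h^{\gamma_1}$ with $\gamma_1=\min(1,\gamma_0/2)$. We claim that $P(|\Psi|\le x)\le Kx$ for $x\ge z$. If $\operatorname{var}\Psi\le z$, this follows from Chebyshev's inequality. Otherwise, by Lemma 2, the law of $\Psi$ is within Kolmogorov distance $K(h/\sqrt z)^{\gamma_0}\le Kz$ of a normal law with second moment one, and the claim follows again. So $\psi(z)\le Kz\ln(e/z)$. By (H$_\kappa$) and Lemma 1(a),

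$$P(|\Psi|\le y)\le Ky^\kappa E(\rho_{\tau_z}^{-\kappa};\tau_z<\infty)\le K(y/z)^\kappa\psi(z)\le Kh^\gamma y^\kappa$$

for $\gamma\le\gamma_1(1-\kappa)/2$.

Now suppose that $|g_u|>2h$ for some $u\ge1$, and put $T=\min(\tau_h,u-1)$. On $\{\nu>\tau_h\}$ we have $|g_u^{(T)}|\le h$. Indeed, $|g_u^{(T)}|\le\rho_{\tau_h}$ if $\tau_h<u$, and $|g_u^{(T)}|=|Z_u|<h^M$ otherwise. So the event

$$C=\Big\{T<\nu,\ \Big|\sum_{i\le T}b_{u-i}e_iZ_i\Big|>h\Big\}$$

occurs. The sum $\sum_{i\le T}b_{u-i}e_iZ_i\mathbf 1\{i<\nu\}$ has mean zero and variance at most $h^{2M}$. Hence $P(C)\le h^{2M-2}\leq h^M$, and $C$ is negligible by (R).

*Proof of* (12). We may work on $\{\nu\le\tau<\infty\}$. The exponents $N_1,N_2,N_3,N_4,N$ below are chosen large, in this order.

*Step 1.* Apply (14) with $J=\nu$, $z=h^M$ and $t=y':=yh^{-N_1}$. For large $N_1$, the event $\{|s_\nu|>y'\}$ is negligible.

*Step 2.* Put $L=\lceil h^{-N_2}\rceil$ and $T=\nu+L$. We show that $\{T\le\tau\}$ is negligible. Let $\mu$ and $v$ be the mean and variance of $s_\nu$ given $\mathcal G_T$, and put $t_0=h^{M/\kappa}$. By (8) and (H$_\kappa$),

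$$P(\nu<\infty,\ |\mu|\le t_0\text{ or }v>L^{-\eta})\le K(t_0^\kappa+L^{-2\eta}t_0^{-2}+L^{-\eta})\le Kh^M$$

for large $N_2$. The part of this event in $\{T\le\tau\}$ is negligible by (R), applied at $\min(T,\tau)$.

Suppose instead that $|\mu|>t_0$ and $v\le L^{-\eta}$. The conditional norm of $s_\nu$ can later fall to $t_0/2$ only if its conditional mean moves by $t_0/2$. By Doob's inequality, this has conditional probability at most $4v/t_0^2$. For large $N$ we have $y'<t_0/2$. Applying (13) conditionally to $s_\nu$, we obtain

$$P(|s_\nu|\le y'\mid\mathcal G_T)\le K(y'/t_0)^\kappa(L^{-\eta}t_0^{-2})^{1-\kappa}\le Khy^\kappa$$

for large $N_2$. Together with Step 1, this proves the assertion.

*Step 3.* Let $1\le i\le L$. Given $\mathcal G_{\nu-1}$, the variable $Z_{\nu+i}$ belongs to $\mathcal Z$, and the coefficient of the monomial $e_\nu$ in it is $b_iZ_\nu$. Lemma 1(b) gives

$$P(\nu<\infty,\ |Z_{\nu+i}|<h^{N_3})\le K(h^{N_3-M}L^{1-d})^{\kappa_0}.$$

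Also $P(\nu<\infty,\,|e_{\nu+i}|>h^{-N_3})\le h^{2N_3}$ for $0\le i\le L$. Take $N_3\geq M$ large, and use a union bound and (R). Outside a negligible event, $|Z_j|\ge h^{N_3}$ and $|e_j|\le h^{-N_3}$ for all $\nu\le j\le\min(T,\tau)$.

*Step 4.* Apply (14) with $J=\nu+i$, $z=h^{N_3}$ and $t=yh^{-N_4}$, and sum over $0\le i\le L$. For large $N_4$, outside a negligible event, $|s_j|\le yh^{-N_4}$ for the same indices $j$.

Outside all these events, the sum in (12) is at most $Lh^{-N_3-N_4}y$, which is at most $h$ for large $N$. Every condition imposed on the exponents can be met uniformly for $\kappa$ in a compact subset of $(0,1)$. □

**Lemma 4.** *Under* (B), (H$_\kappa$) *holds for every $\kappa\in(0,1)$.*

**Proof.** By Lemma 1(b), it suffices to show that (H$_\kappa$) implies (H$_{\kappa+\epsilon}$), where $\epsilon>0$ can be chosen uniformly on compact subsets of $(0,1)$. Take $M,N,\gamma$ from Lemma 3, and put $\gamma'=\gamma/(2N+4)$ and $q=\kappa+\gamma'<1$. We first prove

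$$F(x):=P(|\sigma_0|\le x)\le Kx^q.\tag{15}$$

In this proof, $\rho_j$, $\tau_z$ and $\psi$ refer to $\sigma_0$. Put

$$h_l=2^{-l/N},\qquad\lambda_l=2^lh_l^{-2}=h_l^{-N-2},\qquad T_l=\tau_{2^lx}.$$

Let $l_0\ge N$ satisfy $\sum_{l\ge l_0}h_l\le\frac18$. Let $l_1$ be the largest $l$ with $\lambda_lx<1$, and take $x\le\frac14$ so small that $l_1>l_0$. On $\{|\sigma_0|\le x\}$, the times $T_{l_1}\le\dots\le T_{l_0}$ are finite. We split the series $\sigma_0=1+\sum b_j\xi_j$ at these times.

*First block.* Apply (12) with $\Psi=\sigma_0/\varsigma$, $h=h_{l_1}$ and $y=x/\varsigma\le h^N$. For small $x$, we have $\nu=1$ and $\varsigma h^4\le2^{l_1}x$. Hence

$$P\Big(|\sigma_0|\le x,\ \sum_{j\le T_{l_1}}|\xi_j|>h_{l_1}\Big)\le Kh_{l_1}^\gamma x^\kappa\le Kx^q.$$

*Middle blocks.* Let $l_0<l\le l_1$, $h=h_l$, $z=\lambda_lx$ and $T=\tau_z$. If $\rho_T\ge hz$, then

$$h\rho_T\ge2^lx,\qquad h^4\rho_T\le2^{l-1}x,\qquad x/\rho_T\le h^N.$$

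So the block $(T_l,T_{l-1}]$ lies between the times at which $\rho_j/\rho_T$ first falls to $h$ and to $h^4$. Apply (11) and (12) to $\sigma_0/\rho_T$, conditionally on $\mathcal G_T$. If $\rho_T<hz$, apply only (H$_\kappa$). With Lemma 1(a), this gives

$$\begin{aligned}P\Big(|\sigma_0|\le x,\sum_{T_l<j\le T_{l-1}}|\xi_j|>h_l\Big)&\le KE\big[(x/\rho_T)^\kappa(h^\gamma+\mathbf 1\{\rho_T<hz\});\,T<\infty\big]\\&\le K(h^\gamma+h^{1-\kappa})\lambda_l^{-\kappa}\psi(z)\\&\le K\lambda_l^{-q-\gamma'}\psi(\lambda_lx).\end{aligned}$$

*Last block.* If $|\sigma_0|\le x$ and none of these events occurs, then $\sum_{j\le T_{l_0}}|b_j\xi_j|\le\frac14$. This forces $|\sum_{j>T_{l_0}}b_j\xi_j|\ge\frac12$. The returns after $T_{l_0}$ are independent of $\mathcal G_{T_{l_0}}$. By Chebyshev's inequality, for any $k$, the probability of this case is at most

$$P(T_{l_0}\le k)+KB_k^2\,P(T_{l_0}<\infty).$$

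By Lemma 1(a), $E\rho_j^{-q}<\infty$ for each $j$, so the first term is $O(x^q)$. The same lemma gives $P(T_{l_0}<\infty)\le K\psi(2^{l_0}x)\le K2^{l_0}\psi(x)$.

Altogether, for all sufficiently small $x$,

$$F(x)\le K'x^q+K2^{l_0}B_k^2\psi(x)+K\sum_{l>l_0}\lambda_l^{-q-\gamma'}\psi(\lambda_lx),$$

where $K'$ depends on $l_0$ and $k$, but $K$ does not. Let $R(x)=\sup_{z\ge x}z^{-q}F(z)$, which is finite and non-increasing. For $z\ge x$,

$$\psi(z)=\int_0^1F(z/u)\,du\le R(x)z^q/(1-q).$$

Choosing first $l_0$ and then $k$ large, we obtain $x^{-q}F(x)\le K'+\frac12R(x)$ for all $x$ below some $x_0>0$. Hence $R(x)\le\max(2K',x_0^{-q})$, which proves (15).

Finally, let $\Psi\in\mathcal L$ have norm one. Combine (11) with (14) for $J=\nu$ and $t=0$, and use (15). For $y\le h^N$, this gives

$$P(|\Psi|\le y)\le Kh^\gamma y^\kappa+K(yh^{-M})^q.$$

For small $y$, take $h=y^\delta$ with $\delta=\min\{1/N,\gamma'/(2M)\}$. We obtain (H$_{\kappa+\epsilon}$) with $\epsilon=\min(\gamma\delta,\gamma'/2)$. □
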